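\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\SW}{\mathsf{AvgUtil}}
\newcommand{\Poly}{\mathsf{Poly}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{The Exact Distortion of AI Alignment:\\ How Much Better Than Nash Learning Can One Do?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When users with different utilities compare responses through individual Bradley--Terry models, their comparisons do not determine which policy is best on average. G\"olz, Haghtalab, and Yang measure the resulting loss by \emph{distortion}. They show that Nash Learning from Human Feedback (NLHF) has distortion $D=\frac\beta2\coth\frac\beta2$ at temperature $\beta$, and that this is optimal in the limit of infinitely many alternatives.

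We determine the minimax distortion for every number $m$ of alternatives and every $\beta$. It equals
\[
D\cdot\left(1-\frac{(D-1)^2}{(D-1+\lfloor m/2\rfloor)\,(D-1+\lceil m/2\rceil)}\right).
\]
One method guarantees this value for all reference policies and KL budgets, so NLHF is not minimax optimal for any finite $m\ge2$. On each individual KL ball, the same method is optimal up to a factor $1+O(1/\beta)$ and up to an additive term smaller than $1$. Under a density-ratio constraint, it has a sharp guarantee below $D$ that does not depend on $m$.
\end{abstract}

\section{Introduction}

A language model is usually aligned on pairwise comparisons collected from many people, and it then serves all of them with one policy. These people disagree, and a comparison says little about how much a person cares. G\"olz, Haghtalab, and Yang~\cite{GHY} quantify what is lost through the \emph{distortion} of an alignment method, the worst-case factor by which its average utility falls short of the best feasible policy. In their model, each user has utilities in $[0,1]$ and answers according to a personal Bradley--Terry model with temperature $\beta$. Their main theorem states that Nash Learning from Human Feedback (NLHF)~\cite{Munos} has distortion at most
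\[
D:=\frac\beta2\cdot\frac{1+e^{-\beta}}{1-e^{-\beta}}
\]
under every KL constraint. This value has remained the benchmark in later work~\cite{AG,BTR}.

The matching lower bound of~\cite{GHY} fixes $\beta$, removes the KL constraint, and sends the number $m$ of alternatives to infinity. For a given $m$, their argument yields only $(1/m+1/D)^{-1}$. It gives no lower bound for a given reference policy and a binding KL budget. Yet the designer of an alignment method knows the alternatives and the constraint. We therefore ask: \emph{what is the smallest distortion achievable for the set of policies at hand, and does NLHF achieve it?}

\paragraph{Where NLHF loses utility.}
Suppose that there are two alternatives and that the first wins by a small margin. A few users may like the first alternative while nobody values the second. Or the margin may be what remains after many weak supporters of the first have canceled a few strong supporters of the second, in which case the second can be almost $D$ times better. NLHF puts all its mass on the first alternative. Choosing it with probability $D/(2D-1)$ instead loses only a factor $2-1/D$ under either explanation. We show that these two explanations account for the minimax distortion at every $m$, even though margins can then be cyclic.

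\subsection{Our Results}

Write $a:=D-1>0$ and define
\begin{equation}\label{eq:psi}
\Psi(h,\ell):=D\left(1-\frac{a^2}{(a+h)(a+\ell)}\right),\qquad
K_m:=\Psi\big(\lfloor m/2\rfloor,\lceil m/2\rceil\big).
\end{equation}
Our main result (Theorem~\ref{thm:main}) is that \emph{the minimax distortion with $m$ alternatives is exactly $K_m$}, both without a KL constraint and in the worst case over KL constraints. For all $m\ge 2$ and $\beta>0$, this is strictly less than $D$, which is the exact distortion of NLHF (Proposition~\ref{prop:capped}). It is also strictly less than $m$, the distortion of choosing uniformly. If $m/D\to c$ as $\beta\to\infty$, then $K_m/D\to1-(1+c/2)^{-2}$, which equals $5/9$ at $c=1$.

The upper bound is attained by a method that optimizes against a polyhedron of possible average utilities. The lower bound applies to every method and to every number $d$ of comparisons per user. For $d\ge2$, the lower bound of~\cite{GHY} requires a Condorcet loser criterion. Ours needs no axiom, and instead uses the model's freedom to correlate a user's answers.

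We also study a fixed feasible set $\Pi$. We define a quantity $\Lambda(\Pi)$, which depends only on $D$ and the geometry of $\Pi$, and show that it gives the optimal distortion on $\Pi$ up to a factor $1+1/a$ (Theorem~\ref{thm:each}). Finally, if all feasible policies have density at most $C$ relative to one of them, the distortion is at most $\Psi(C/2,C/2)$, however large $m$ is. This bound is attained (Theorem~\ref{thm:coverage}).

\begin{table}[ht]
\centering\footnotesize
\caption{Optimal distortion by feasible set. The earlier bounds $m$ and $C$ come from ignoring the data; the others are from~\cite{GHY}, with $d=1$ in the lower bound.}
\begin{tabular}{@{}lll@{}}
\toprule
Feasible set & Earlier bounds & This paper\\
\midrule
All lotteries, or the worst KL ball & $\ge(\frac1m+\frac1D)^{-1}$, \ $\le\min\{m,D\}$ & $=K_m$ (Thm~\ref{thm:main})\\
\addlinespace
A given KL ball & $\le\min\{m,D\}$ & $\ge\Lambda$, \ $\le\Lambda+\frac{\Lambda-1}{D-1}$ (Thm~\ref{thm:each})\\
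\addlinespace
Density ratio at most $C$ & $\le\min\{m,C,D\}$ & $\le\Psi(\frac C2,\frac C2)$, attained (Thm~\ref{thm:coverage})\\
\bottomrule
\end{tabular}
\end{table}

Appendix~\ref{app:related} covers further related work and the origins of the techniques.

\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{GHY}. There are $m\ge2$ alternatives, forming a set $A$, and $n$ independent users whose utility vectors $u\in[0,1]^A$ are drawn from a population $\mathcal D$. Let $U:=\E[u]$, so that a policy $\pi\in\Delta(A)$ has average utility $\pi\cdot U$. Each user receives $d\ge1$ pairs, whose members are drawn independently from a distribution $\mu$ with smallest mass $\mu_{\min}>0$. Given $u$ and the pairs, the user prefers $x$ to $y$ with probability $\sigma(\beta(u_x-u_y))$, where $\sigma(t)=1/(1+e^{-t})$. Subject to these marginals, one user's answers may be correlated in any way. An \emph{instance} specifies both $\mathcal D$ and this correlation, which plays no role when $d=1$.

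A \emph{feasible set} is a nonempty compact convex set $\Pi\subseteq\Delta(A)$. Put $\opt(V):=\max_{\pi\in\Pi}\pi\cdot V$. A method $f$ knows $\Pi$ and $\beta$ and maps the comparisons to a policy in $\Pi$. With $\SW_n(f)$ denoting the expected average utility of its output, let
\[
\dist(f,\Pi):=\sup_{\text{instances with }\opt(U)>0}\ \limsup_{n\to\infty}\frac{\opt(U)}{\SW_n(f)},
\qquad \dist^\star(\Pi):=\inf_f\dist(f,\Pi).
\]

\paragraph{Social Choice Setting.} Here $\Pi=\Delta(A)$, and a method is a randomized voting rule.

\paragraph{Alignment Setting.} Here $\Pi$ is a KL ball $B_\tau(\piref)=\{\pi:\mathrm{KL}(\pi\|\piref)\le\tau\}$, and $\dist(f):=\sup_{\piref,\tau}\dist(f,B_\tau(\piref))$. Uniform $\piref$ and $\tau=\log m$ recover social choice. NLHF outputs a policy in $\Pi$ whose empirical win margin against every policy in $\Pi$ is nonnegative. On $\Delta(A)$ this is the Maximal Lotteries rule~\cite{Fishburn}.

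\paragraph{Notation.} Besides $D$ and $a=D-1$, we use
\[
\rho:=\frac1D,\qquad \kappa:=1-\frac{\beta}{\sinh\beta}\in(0,1),\qquad
\varphi(t):=\frac2\beta\big(2\sigma(\beta t)-1\big)=\frac2\beta\tanh\frac{\beta t}2 .
\]
The \emph{margin matrix} of an instance is $M_{xy}:=\E[\varphi(u_x-u_y)]$. For any antisymmetric $M$, write $M(p,q):=p^{\mathsf T}Mq$, identifying alternatives with unit vectors. Vector inequalities are coordinatewise, $\circ$ is the coordinatewise product, and $[r,Dr]:=\{V:r\le V\le Dr\}$. A policy $p\in\Pi$ is \emph{$K$-good} for a set of vectors if $\opt(V)\le K\,p\cdot V$ for every $V$ in the set.

\section{Social Choice}\label{sec:social}

We begin by recording what margins reveal about average utilities. For an antisymmetric matrix $M$, let $P(M)$ be the set of $V\in\R^A$ such that, for all $x,y,z\in A$,
\begin{align}
M_{yx}&\le V_y-\rho V_x,\tag{P1}\label{P1}\\
M_{yz}-M_{xz}&\le V_y,\tag{P2}\label{P2}\\
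M_{yz}-M_{xz}&\le V_y-\rho V_x+\kappa\rho V_z.\tag{P3}\label{P3}
\end{align}
This polyhedron contains all large multiples of $\one$, and its points are nonnegative by~\eqref{P2}.

\begin{lemma}[Linear Constraints from Margins]\label{lem:linear}
Every instance satisfies $U\in P(M)$.
\end{lemma}

The proof is in Appendix~\ref{app:linear}. Inequality~\eqref{P1} is the linearization lemma of~\cite{GHY}. The other two compare $x$ and $y$ through a common opponent. For a policy $p$, define the \emph{score vector} $r(p)$ by $r_y(p):=M(y,p)-\min_xM(x,p)$. Averaging~\eqref{P2} over $z\sim p$ gives
\begin{equation}\label{eq:floor}
V\ge r(p)\ge0\qquad\text{for all }V\in P(M).
\end{equation}
Thus an alternative that scores above the worst one must have at least that much utility.

\paragraph{The polyhedral method.}
The method $\Poly$ first estimates $M$. For $x\ne y$, it takes the first answer of each user who was asked about $\{x,y\}$, coded as $+1$ if $x$ wins and $-1$ otherwise. It sets $\widehat M_{xy}$ to $2/\beta$ times the mean of these answers, or to $0$ if there are none. It then outputs a policy in $\Pi$ that is $K$-good for $P(\widehat M)$ with $K$ as small as possible. On $\Delta(A)$, this means maximizing $g$ subject to $p\cdot V\ge gV_x$ for all $x$ and all $V\in P(\widehat M)$, which duality turns into a linear program of polynomial size.

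Let $\Gamma(\Pi)$ be the least $K$ such that, for \emph{every} antisymmetric $M$, some $p\in\Pi$ is $K$-good for $P(M)$. The argument of~\cite{GHY} gives $\Gamma(\Pi)\le D$: by the minimax theorem some $p\in\Pi$ has $M(p,\pi)\ge0$ for all $\pi\in\Pi$, and then $p\cdot V\ge\rho\,\pi\cdot V$ by~\eqref{P1}. The minima above exist by compactness of $\Pi$. The next lemma, proved in Appendix~\ref{app:finite}, reduces all our upper bounds to bounds on $\Gamma$.

\begin{lemma}[Finite-Sample Guarantee]\label{lem:finite}
For every feasible set and every instance,
\[
\SW_n(\Poly)\ge\frac{\opt(U)}{\Gamma(\Pi)}-O\left(\frac1\beta\sqrt{\frac{\log m}{n\cdot\min\{1,d\mu_{\min}^2\}}}\right),
\]
with an absolute constant. In particular, $\dist(\Poly,\Pi)\le\Gamma(\Pi)$.
\end{lemma}

\subsection{Upper Bound for the Polyhedral Method}

\begin{theorem}[Social Choice Upper Bound]\label{thm:simplex}
$\Gamma(\Delta(A))\le K_m$.
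\end{theorem}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:simplex})]
Fix a lottery $p$ with scores $r=r(p)$, and put $\theta_x=\min\{1,(p\cdot r)/r_x\}$. Using~\eqref{P1} when $V_x$ is large and~\eqref{eq:floor} when it is small, we find that $p\cdot V\ge\rho\,(ap_x+\theta_x)V_x$. So we need a lottery with $ap_x+\theta_x\ge D/K_m$ for all $x$. Every lottery satisfies this for \emph{some} $x$ in its support, as one sees by separating the alternatives with above-average score from the rest. The Knaster--Kuratowski--Mazurkiewicz lemma then gives one lottery that satisfies it for all $x$.
\end{proof}

\subsection{Lower Bounds}

We state the lower bound for a general feasible set, since we will reuse it. The \emph{two-box value} $\Lambda(\Pi)$ is the least $K$ such that
\[
\text{for every $r\in\R^A_{\ge0}$, some $p\in\Pi$ is $K$-good for $[r,Dr]\cup[\one,D\one]$.}
\]
A maximizer of $p\cdot r$ is $D$-good for both boxes, so $1\le\Lambda(\Pi)\le D$, and the minimum exists by compactness. The boxes are the two explanations from the introduction. Margins proportional to $r_x-r_y$ may reflect all the utility there is, or they may sit on top of much larger utilities that cancel.

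\begin{theorem}[Method-Independent Lower Bound]\label{thm:lower}
For every feasible set $\Pi$, every $d\ge1$ and every $\mu$, we have $\dist^\star(\Pi)\ge\Lambda(\Pi)$. This holds even for instances in which each user answers according to a ranking of $A$, and even if the method sees these rankings in full.
\end{theorem}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:lower})]
Let each user value at most one alternative. As in~\cite{GHY}, many weak supporters can be exchanged for a few strong ones without changing the win rates, which multiplies an alternative's utility by any factor in $(1,D]$. We can also add equal support to all alternatives. We couple each user's answers so that neither operation changes the distribution of the data. A method must then use one policy for both boxes.
\end{proof}

For an integer $1\le j\le m/2$, let $\Pi_j:=\{\pi\in\Delta(A):\pi\le\frac1j\one\}$. In particular, $\Pi_1=\Delta(A)$. Taking $r$ to be the indicator of half of the alternatives gives the first part of the next statement, which is proved in Appendix~\ref{app:capped}.

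\begin{proposition}[Explicit Lower Bounds]\label{prop:capped}
For $1\le j\le m/2$,
\[
\Lambda(\Pi_j)\ge\Psi\big(\lfloor m/2\rfloor/j,\ \lceil m/2\rceil/j\big)
\qquad\text{and}\qquad \dist(\mathsf{NLHF},\Pi_j)=D.
\]
\end{proposition}

With $j=1$, the results of this section show that $\dist^\star(\Delta(A))=K_m$.

\section{AI Alignment with KL Constraint}\label{sec:alignment}

\subsection{The Minimax Distortion}

The preceding upper bound relies on placing mass directly on the best alternative, which a KL constraint may forbid. The guarantee nevertheless carries over.

\begin{theorem}[Exact Minimax Distortion]\label{thm:main}
For every $m\ge2$, $\beta>0$, $d\ge1$ and $\mu$,
\[
\min_f\dist(f)=\dist(\Poly)=K_m<D=\dist(\mathsf{NLHF}).
\]
Moreover, if a feasible set $\Pi$ has affine dimension $k-1$, then $K_k\le K_m$ and, on every instance,
\[
\SW_n(\Poly)\ge\frac1{K_k}\max_{\pi\in\Pi}\pi\cdot U-O\left(\frac1\beta\sqrt{\frac{\log m}{n\cdot\min\{1,d\mu_{\min}^2\}}}\right).
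\]
\end{theorem}

\begin{proof}
Since $k\le m$ and $\Psi$ increases in both arguments, $K_k\le K_m<D$. By Lemma~\ref{lem:finite}, Theorem~\ref{thm:lower}, Proposition~\ref{prop:capped} and the bound $\dist(\mathsf{NLHF})\le D$ of~\cite[Theorem~7]{GHY}, it remains to show $\Gamma(\Pi)\le K_k$. This is clear for $k=1$, where $K_1=1$.

Let $k\ge2$ and fix an antisymmetric $M$. For $V\in P(M)$, the set $G_V:=\{p\in\Pi:\opt(V)\le K_k\,p\cdot V\}$ is compact and convex. By Helly's theorem, a family of compact convex sets in dimension $k-1$ has a common point if every $k$ of them do. So take $V^1,\dots,V^k\in P(M)$, with maximizers $\pi^1,\dots,\pi^k\in\Pi$.

Regard these policies as $k$ new alternatives, and put $M'_{il}:=M(\pi^i,\pi^l)$ and $W^j_i:=\pi^i\cdot V^j$. The matrix $M'$ is antisymmetric. Averaging \eqref{P1}--\eqref{P3} over independent draws of $x,y,z$ from any three of the policies shows that $W^j\in P(M')$. Theorem~\ref{thm:simplex} gives a lottery $\lambda$ over $\{1,\dots,k\}$ with $W^j_j\le K_k\,\lambda\cdot W^j$ for all $j$. Hence $p:=\sum_i\lambda_i\pi^i\in\Pi$ lies in every $G_{V^j}$.
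\end{proof}

The sampling error is no larger than in~\cite[Theorem~7]{GHY}. It omits that bound's $\log n$ factor and its second additive term.

\subsection{Distortion on a Given KL Ball}

A particular KL ball can allow much lower distortion than $K_m$. The two-box value determines how much lower, up to a small error.

\begin{theorem}[Near-Optimality on Every Feasible Set]\label{thm:each}
For every feasible set $\Pi$, with $\Lambda=\Lambda(\Pi)$,
\[
\Lambda\ \le\ \dist^\star(\Pi)\ \le\ \dist(\Poly,\Pi)\ \le\ \Gamma(\Pi)\ \le\ \Lambda+\kappa\,\frac{\Lambda-1}{D-1}.
\]
\end{theorem}

Since $\Lambda\le D$ and $\kappa<1$, the two ends differ by less than $1$. Their ratio is $1+O(1/\beta)$ as $\beta\to\infty$, uniformly in $m$, $\piref$ and $\tau$.

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:each})]
A fixed-point argument gives a policy $p$ that is $\Lambda$-good for the two boxes defined by \emph{its own} scores $r(p)$. To compare $p$ with a competitor $\pi$, we cancel the mass that $\pi$ and $\Lambda p$ have in common. The second box shows that at most $(\Lambda-1)/(D-1)$ of the mass of $\pi$ remains. The first box and \eqref{P1}--\eqref{P3} charge this remainder to what remains of $\Lambda p$, at an extra cost of $\kappa\,p\cdot V$ per unit of mass.
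\end{proof}

\section{Extensions of the Model}\label{sec:extensions}

\paragraph{Density-Ratio Constraints.}
A language model has very many possible responses, and $K_m\to D$ as $m\to\infty$. A gain over NLHF persists if proximity to the reference policy is measured by a density ratio. For example, every policy that selects one of $C$ independent samples from $\piref$ satisfies $\pi\le C\piref$.

\begin{theorem}[Sharp Bound under Coverage]\label{thm:coverage}
Suppose that some $\nu\in\Pi$ satisfies $\pi\le C\nu$ for all $\pi\in\Pi$. Then, for any number of alternatives,
\[
\dist(\Poly,\Pi)\le\Gamma(\Pi)\le\Psi(C/2,C/2)=D\left(1-\Big(\frac{D-1}{D-1+C/2}\Big)^2\right).
\]
If $\Pi=\{\pi\in\Delta(A):\pi\le C\piref\}$, where $\piref$ is uniform, $m$ is even, $C\ge2$ and $m/C$ is an integer, then $\dist^\star(\Pi)$ equals this bound, whereas NLHF has distortion $D$.
\end{theorem}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:coverage})]
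By the minimax theorem, it suffices to respond to a known distribution over finitely many vectors in $P(M)$. We mix $\nu$ with the optimal policy of an independently drawn vector. To analyze this mixture, we exchange the roles of alternatives and utility vectors: the values of certain zero-sum games define margins \emph{between utility vectors} that again satisfy~\eqref{P1} and~\eqref{P2}. The claim then splits into one inequality per alternative, which reduces to a perfect square.
\end{proof}

\paragraph{Unknown Temperature.}
Unlike NLHF, the polyhedral method uses $\beta$. An upper bound $\beta'\ge\beta$ suffices to obtain the distortion guarantees stated for $\beta'$. Indeed, rescaling $M$ only rescales $P(M)$, which does not affect the output. Further, $\rho'\le\rho$ and $\kappa'\ge\kappa$, so the constraints for $\beta'$ follow from those for $\beta$. For~\eqref{P3}, combine~\eqref{P3} and~\eqref{P2} with weights $\rho'/\rho$ and $1-\rho'/\rho$.

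\section{Discussion}

NLHF always follows the margins, however small they are. An optimal method also allows for the possibility that small margins hide large utilities. At $\beta=\log99$, the value used for illustration in~\cite{GHY}, this lowers the distortion from $2.34$ to $1.57$ with two alternatives, to $1.97$ with four, and to $2.24$ with ten. The gain is a constant factor or more when $\beta$ is large and $m$ or $C$ is $O(\beta)$. For fixed $\beta$, our explicit bounds approach $D$ as $m$ and $C$ grow, as the lower bound of~\cite{GHY} requires.

Three questions remain open. First, is $\dist^\star(\Pi)=\Lambda(\Pi)$ for every $\Pi$? Our results give equality for the simplex and for the density-ratio balls of Theorem~\ref{thm:coverage}. Second, can the guarantees be achieved efficiently on a KL ball? We have a polynomial-size linear program only in the social choice setting. Third, what is the exact value for $d\ge2$ when the correlation between answers is known? The rankings in our lower bound have Bradley--Terry marginals, but they are in general not Plackett--Luce rankings, and the bound is not claimed for conditionally independent answers.

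\begin{thebibliography}{99}\small
\bibitem{AS} S.~Aiyer and H.~Shao. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795, 2026.
\bibitem{AG} H.~Alipour and M.~Goyal. Utilitarian distortion under probabilistic voting. arXiv:2602.11152, 2026.
\bibitem{BCH} C.~Boutilier, I.~Caragiannis, S.~Haber, T.~Lu, A.~D. Procaccia, and O.~Sheffet. Optimal social choice functions: A utilitarian view. \emph{Artificial Intelligence}, 227, 2015.
\bibitem{BTR} J.~Brodkey, R.~Tamez, and A.~Roth. Groupwise distortion guarantees for preference-based alignment. arXiv:2610.05450, 2026.
\bibitem{CRWW} M.~Charikar, P.~Ramakrishnan, K.~Wang, and H.~Wu. Breaking the metric voting distortion barrier. \emph{SODA}, 2024.
\bibitem{CJ} J.~Chen and N.~Jiang. Information-theoretic considerations in batch reinforcement learning. \emph{ICML}, 2019.
\bibitem{EFHJ} F.~Echenique, A.~Fallah, B.~Huang, and M.~I. Jordan. Response time enhances alignment with heterogeneous preferences. arXiv:2605.06987, 2026.
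\bibitem{Fishburn} P.~C. Fishburn. Probabilistic social choice based on simple voting comparisons. \emph{Review of Economic Studies}, 51, 1984.
\bibitem{GHY} P.~G\"olz, N.~Haghtalab, and K.~Yang. Distortion of AI alignment: Does preference optimization optimize for preferences? \emph{NeurIPS}, 2025. arXiv:2505.23749.
\bibitem{GS} M.~Goyal and S.~Sarmasarkar. Metric distortion under probabilistic voting. arXiv:2405.14223, 2024.
\bibitem{Munos} R.~Munos et al. Nash learning from human feedback. \emph{ICML}, 2024.
\bibitem{OUHB} K.~Oko, A.~Ulichney, N.~Haghtalab, and H.~Bao. Distortion of AI alignment revisited: RLHF is a decent utilitarian aligner. \emph{ICML}, 2026.
\bibitem{PR} A.~D. Procaccia and J.~S. Rosenschein. The distortion of cardinal preferences in voting. \emph{Cooperative Information Agents}, 2006.
\end{thebibliography}

\appendix

\section{Additional Related Work}\label{app:related}

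\paragraph{Distortion under probabilistic choice.}
Distortion is due to Procaccia and Rosenschein~\cite{PR}, and Goyal and Sarmasarkar~\cite{GS} studied its metric version with random choices. The closest work to ours is~\cite{GHY}, whose Theorems~3 and~7 we sharpen. Since then, Alipour and Goyal~\cite{AG} have bounded the distortion of Borda and Copeland by $2D$. Oko et al.~\cite{OUHB} trace the exponential distortion of RLHF to the mismatch between $\mu$ and $\piref$. Brodkey, Tamez, and Roth~\cite{BTR} obtain the factor $D$ simultaneously on overlapping groups, and a better factor for groups whose members nearly agree. Our bounds go below $D$ without any assumption on the population.

\paragraph{Richer feedback.}
Average utilities can be recovered from response times~\cite{EFHJ}, and approximated from conditionally independent repetitions of a comparison~\cite{AS}. Our upper bounds use only the pairwise win rates that NLHF uses.

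\paragraph{Techniques.}
Optimizing a lottery against all utilities consistent with the data goes back to Boutilier et al.~\cite{BCH}. In the metric setting, Charikar et al.~\cite{CRWW} improve on Maximal Lotteries by mixing it with another rule. Inequality~\eqref{P1} and the exchange of weak for strong supporters come from~\cite{GHY}. Estimates of win rates against a common opponent, in the spirit of~\eqref{P2} and~\eqref{P3}, are used in~\cite{AG}. The hypothesis of Theorem~\ref{thm:coverage} is the concentrability condition of offline reinforcement learning (see, e.g.,~\cite{CJ}).

\section{Linear Constraints from Margins}\label{app:linear}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
The function $\varphi$ is odd, increasing and $1$-Lipschitz, and it is concave on $[0,1]$. We have $\varphi(1)=\rho$ and $\varphi'(1)=\cosh^{-2}(\beta/2)=(1-\kappa)\rho$. Hence $\rho t\le\varphi(t)\le t$ on $[0,1]$, and $\varphi'\ge(1-\kappa)\rho$ on $[-1,1]$. By linearity of expectation, it suffices to treat one vector $u\in[0,1]^A$.

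If $u_y\ge u_x$, then $\varphi(u_y-u_x)\le u_y-u_x$. Otherwise $\varphi(u_y-u_x)\le\rho(u_y-u_x)$. Both bounds are at most $u_y-\rho u_x$, which proves~\eqref{P1}.

Next let $F(t):=\varphi(t-u_z)+\varphi(u_z)$, so that $F(0)=0$ and $M_{yz}-M_{xz}=F(u_y)-F(u_x)$. We have $0\le F(t)\le t$ on $[0,1]$, which proves~\eqref{P2}. If $u_x\ge u_z$, then $F(u_x)\ge\rho(u_x-u_z)+\rho u_z=\rho u_x$. If $u_x<u_z$, then $F(u_x)\ge(1-\kappa)\rho u_x\ge\rho u_x-\kappa\rho u_z$. Together with $F(u_y)\le u_y$, this proves~\eqref{P3}.
\end{proof}

\section{Finite-Sample Convergence Bounds}\label{app:finite}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
Let $\varepsilon:=\max_{x,y}|\widehat M_{xy}-M_{xy}|$, $c:=2\varepsilon/(1-\rho)$ and $\Gamma:=\Gamma(\Pi)$. Replacing $M$ by $\widehat M$ raises each left side in \eqref{P1}--\eqref{P3} by at most $2\varepsilon$. Replacing $U$ by $U+c\one$ raises each right side by at least $(1-\rho)c=2\varepsilon$. So $U+c\one\in P(\widehat M)$, and the output $p$ satisfies $p\cdot U+c\ge(\opt(U)+c)/\Gamma$. Since $\Gamma\le D$,
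\[
p\cdot U\ \ge\ \opt(U)/\Gamma-c(1-\rho)\ =\ \opt(U)/\Gamma-2\varepsilon.
\]

It remains to bound $\E[\varepsilon]$. Put $\chi:=\min\{1,d\mu_{\min}^2\}$ and fix $x\ne y$. The number $N$ of users asked about $\{x,y\}$ is binomial with success probability
\[
1-(1-2\mu(x)\mu(y))^d\ge1-e^{-2\chi}\ge\chi/2.
\]
Given all sampled pairs, their first answers are independent signs with mean $\frac\beta2M_{xy}$. For $0\le s\le2$ we have $1-e^{-s^2/2}\ge s^2/5$, so Hoeffding's inequality gives
\[
\Pr\Big[\tfrac\beta2|\widehat M_{xy}-M_{xy}|>s\Big]\le2\,\E\big[e^{-Ns^2/2}\big]
\le2\exp\Big(-\tfrac{n\chi}2\big(1-e^{-s^2/2}\big)\Big)\le2e^{-n\chi s^2/10}.
\]
For $s>2$ the probability is $0$. Thus $\Pr[\beta\varepsilon/2>s]\le\min\{1,m^2e^{-n\chi s^2/10}\}$, and integrating over $s$ gives $\E[\varepsilon]=O\big(\beta^{-1}\sqrt{\log m/(n\chi)}\big)$.
\end{proof}

\section{Supplemental Materials for Section~\ref{sec:social}}

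Both the upper and the lower bound use the following identity, which follows by expanding~\eqref{eq:psi}:
\begin{equation}\label{eq:identity}
\frac{gh}{a+h}+\frac{\ell(g-1)}a-1=\frac{a+\ell}{a}\left(\frac{g\,\Psi(h,\ell)}{D}-1\right).
\end{equation}
For $h,\ell\ge1$ and $g=D/(h+\ell)$, the first term on the left is at most $h/(h+\ell)$ and the second is less than $\ell/(h+\ell)$. Hence $\Psi(h,\ell)<h+\ell$, and in particular $K_m<m$.

\subsection{Upper Bound for the Polyhedral Method}\label{app:simplex}

\begin{proof}[Proof of Theorem~\ref{thm:simplex}]
Fix an antisymmetric $M$. For $p\in\Delta(A)$, write $r=r(p)$ and $R:=p\cdot r$. Since $M(p,p)=0$, we have $M(x,p)=r_x-R$. Let $\theta_x=\theta_x(p)$ be $1$ if $r_x\le R$, and $R/r_x$ otherwise.

\paragraph{(I). The guarantee of a given lottery.}
We claim that, for all $V\in P(M)$ and $x\in A$,
\begin{equation}\label{eq:guarantee}
p\cdot V\ge\rho\,(ap_x+\theta_x)\,V_x .
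\end{equation}
Let $B:=\sum_{y\ne x}p_yV_y$. As $\rho a=1-\rho$, the claim is equivalent to $B\ge\rho(\theta_x-p_x)V_x$. Summing~\eqref{P1} and~\eqref{eq:floor} over $y\ne x$ with weights $p_y$ gives, respectively,
\[
B\ge\rho(1-p_x)V_x+R-r_x\qquad\text{and}\qquad B\ge R-p_xr_x.
\]
If $r_x\le R$, the first inequality proves the claim. If $\theta_x\le p_x$, the claim follows from $B\ge0$. In the remaining case, $R=\theta_xr_x$ and $p_x<\theta_x<1$. If $r_x\le\rho V_x$, the first inequality gives
\[
B\ge\rho(1-p_x)V_x-(1-\theta_x)r_x\ge\rho(\theta_x-p_x)V_x.
\]
If $r_x>\rho V_x$, the second gives $B\ge(\theta_x-p_x)r_x\ge\rho(\theta_x-p_x)V_x$.

\paragraph{(II). Every lottery protects an alternative in its support.}
Let $g:=\max_{x:p_x>0}(ap_x+\theta_x)$. We claim that $g\ge D/K_m$. Split the support of $p$ into the set $H$ where $r_x>R$ and the set $L$ where $r_x\le R$. Let $h:=|H|$, $\ell:=|L|$ and $q:=\sum_{x\in H}p_x$. On $L$ we have $ap_x\le g-1$, so
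\[
1-q\le\ell(g-1)/a.
\]
Suppose that $H\ne\emptyset$. Then $R>0$ and $\sum_Hp_x/\theta_x=\sum_Hp_xr_x/R\le1$. Cauchy--Schwarz gives $\sum_Hp_x\theta_x\ge q^2$ and $\sum_Hp_x^2\ge q^2/h$. Therefore
\[
gq\ge\sum_{x\in H}p_x(ap_x+\theta_x)\ge q^2\Big(\frac ah+1\Big),\qquad\text{so}\qquad q\le\frac{gh}{a+h}.
\]
The last inequality also holds if $H=\emptyset$. Adding the bounds on $q$ and $1-q$ shows that~\eqref{eq:identity} is nonnegative, so $g\ge D/\Psi(h,\ell)$. Among nonnegative integers with $h+\ell\le m$, the product $(a+h)(a+\ell)$ is largest for the balanced split of $m$. Thus $\Psi(h,\ell)\le K_m$.

\paragraph{(III). One lottery protects all alternatives.}
Let $C_x:=\{p\in\Delta(A):ap_x+\theta_x(p)\ge D/K_m\}$. The function $\theta_x$ is continuous where $r_x>0$ and takes its maximum value $1$ where $r_x=0$. It is therefore upper semicontinuous, and $C_x$ is closed. The Knaster--Kuratowski--Mazurkiewicz lemma states that closed sets $(C_x)_{x\in A}$ in $\Delta(A)$ have a common point if every $p$ lies in some $C_x$ with $p_x>0$. Step (II) is this hypothesis. By~\eqref{eq:guarantee}, a common point is $K_m$-good for $P(M)$.
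\end{proof}

\subsection{Method-Independent Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $r\ge0$ and $0<\delta<a$. We construct an instance for each $c\in\{0,1/\delta\}$ and each $v\in[1+\delta,D]^A$.

\paragraph{Utilities.}
The map $\eta\mapsto\eta/\varphi(\eta)$ is an increasing bijection from $(0,1]$ to $(1,D]$. Let $\eta_x$ be the preimage of $v_x$, and let $\eta_\ast\le\eta_x$ be the preimage of $1+\delta$. Put $t:=\varphi(\eta_\ast)/\sum_x(r_x+1/\delta)$, which depends on neither $c$ nor $v$. A user has type $x$ with probability $t(r_x+c)/\varphi(\eta_x)$; these probabilities sum to at most $1$. Type $x$ has utility $\eta_x$ for $x$ and $0$ elsewhere. All remaining users have utility $0$ everywhere. Thus
\[
U=t\,(r+c\one)\circ v,\qquad M_{xy}=t\,(r_x-r_y).
\]

\paragraph{Answers.}
Let $Q$ be the uniform distribution on rankings of $A$, and let $Q_x$ be uniform on the rankings with $x$ first. A user of type $x$ draws a ranking from $Q_x$ with probability $\frac\beta2\varphi(\eta_x)=2\sigma(\beta\eta_x)-1$, and from $Q$ otherwise. The remaining users draw from $Q$. Each user answers all questions according to the ranking drawn. Type $x$ then prefers $x$ to any other alternative with probability $\sigma(\beta\eta_x)$, and all other comparisons have probability $1/2$. These are the required Bradley--Terry marginals.

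Since $\sum_x(Q_x-Q)=0$, the ranking of a random user has distribution
\[
Q+\frac{\beta t}2\sum_x(r_x+c)(Q_x-Q)=Q+\frac{\beta t}2\sum_xr_x(Q_x-Q).
\]
This depends on neither $c$ nor $v$.

\paragraph{Consequence for a method.}
Let $f$ have distortion $K<\infty$ on $\Pi$. Its expected output from $n$ users is a policy $p_n\in\Pi$ that is the same on all these instances. Let $p^\delta$ be a limit point of $(p_n)$. Then $\opt(U)\le K\,p^\delta\cdot U$ on each of them. After rescaling, $p^\delta$ is $K$-good for $r\circ v$ and $(\delta r+\one)\circ v$, for all $v\in[1+\delta,D]^A$. A limit point of $p^\delta$ as $\delta\to0$ is therefore $K$-good for $r\circ v$ and $v$, for all $v\in(1,D]^A$. By continuity it is $K$-good for $[r,Dr]\cup[\one,D\one]$. As $r$ was arbitrary, $K\ge\Lambda(\Pi)$.
\end{proof}

\subsection{Explicit Lower Bounds}\label{app:capped}

\begin{proof}[Proof of Proposition~\ref{prop:capped}]
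Partition $A$ into $H$ and $L$, of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Put $h:=|H|/j$, $\ell:=|L|/j$ and $r:=\one_H$. Suppose that $p$ is $K$-good for the two boxes, and write $g:=D/K$ and $q:=\sum_{x\in H}p_x$.

For a $j$-element set $S\subseteq H$, the vector $V=\one_H+a\one_S$ lies in $[r,Dr]$ and has $\opt(V)=D$. Hence $p\cdot V\ge g$, and averaging over $S$ gives $q(1+a/h)\ge g$. For a $j$-element set $S\subseteq L$, the vector $\one+a\one_S$ lies in $[\one,D\one]$ and also has optimum $D$. Averaging gives $1+a(1-q)/\ell\ge g$. So $q\ge gh/(a+h)$ and $1-q\ge\ell(g-1)/a$. Adding these shows that~\eqref{eq:identity} is nonpositive, which means $K\ge\Psi(h,\ell)$.

For NLHF, let $p_n$ be its random output. On any instance, its empirical margins converge almost surely to $\frac\beta2M$, by the law of large numbers over users. Hence, almost surely, $\liminf_nM(p_n,\pi)\ge0$ for every $\pi\in\Pi_j$. With~\eqref{P1} and Fatou's lemma, this gives distortion at most $D$, as in~\cite{GHY}. Conversely, fix a $j$-element set $S$, and take the instance of Appendix~\ref{app:lower} with $r=\one_S$, $c=1/\delta$, and $v$ equal to $1+\delta$ on $S$ and $D$ elsewhere. For $\pi$ uniform on $S$, we have $M(p_n,\pi)=t(p_n\cdot\one_S-1)$, so $p_n\cdot\one_S\to1$ almost surely. The average utility of NLHF thus tends to $t(1+1/\delta)(1+\delta)$. Since $m-j\ge j$, we have $\opt(U)\ge tD/\delta$. The ratio is at least $D/(1+\delta)^2$, which tends to $D$ as $\delta\to0$.
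\end{proof}

\section{Supplemental Materials for Section~\ref{sec:alignment}}\label{app:each}

\begin{proof}[Proof of Theorem~\ref{thm:each}]
By Theorem~\ref{thm:lower} and Lemma~\ref{lem:finite}, only the last inequality needs proof. Fix an antisymmetric $M$.

\paragraph{Choosing the policy.}
Map $p\in\Pi$ to the set of policies that are $\Lambda$-good for $[r(p),Dr(p)]\cup[\one,D\one]$. This set is convex, and it is nonempty by the definition of $\Lambda$. The map has a closed graph, because $\opt$ and $r(\cdot)$ are continuous and the first box is $\{r(p)\circ v:v\in[1,D]^A\}$. Since $\Pi$ is compact and convex, Kakutani's theorem gives a fixed point $p$. Write $r=r(p)$.

\paragraph{Canceling common mass.}
Fix $\pi\in\Pi$ and $V\in P(M)$. Let $\zeta:=\min\{\pi,\Lambda p\}$ coordinatewise, $\alpha:=\pi-\zeta$ and $\gamma:=\Lambda p-\zeta$. Write $|\cdot|$ for total mass. The nonnegative vectors $\alpha$ and $\gamma$ have disjoint supports. Let $v$ be $D$ on the support of $\alpha$ and $1$ elsewhere. Since $p$ is $\Lambda$-good for $v$ and for $r\circ v$,
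\begin{equation}\label{eq:tests}
D|\alpha|\le|\gamma|\qquad\text{and}\qquad D\,\alpha\cdot r\le\gamma\cdot r.
\end{equation}
As $|\gamma|=\Lambda-1+|\alpha|$, the first inequality gives $|\alpha|\le(\Lambda-1)/(D-1)$. It therefore suffices to show
\begin{equation}\label{eq:goal}
\pi\cdot V\le(\Lambda+\kappa|\alpha|)\,p\cdot V.
\end{equation}
This is clear if $\alpha=0$. Otherwise put $\bar\alpha:=\alpha/|\alpha|$ and $\bar\gamma:=\gamma/|\gamma|$.

\paragraph{Charging the remainder.}
From $\Lambda p=\gamma+\zeta$ and antisymmetry,
\begin{align*}
\Lambda\,(\bar\gamma\cdot r-\bar\alpha\cdot r)
&=M(\bar\gamma,\Lambda p)-M(\bar\alpha,\Lambda p)\\
&=|\gamma|\,M(\bar\gamma,\bar\alpha)+\big(M(\bar\gamma,\zeta)-M(\bar\alpha,\zeta)\big)\\
&\le(|\gamma|+|\zeta|)\,(\bar\gamma\cdot V-\rho\,\bar\alpha\cdot V)+\kappa\rho\,\zeta\cdot V,
\end{align*}
where we applied~\eqref{P1} to the first term and~\eqref{P3} to the second. Now $|\gamma|+|\zeta|=\Lambda$ and $\zeta\cdot V\le\Lambda\,p\cdot V$. Multiplying by $D|\alpha|/\Lambda$ and rearranging gives
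\[
\alpha\cdot V\le D\,\alpha\cdot r+D|\alpha|\,\bar\gamma\cdot(V-r)+\kappa|\alpha|\,p\cdot V.
\]
By~\eqref{eq:floor}, $V-r\ge0$. So by~\eqref{eq:tests}, the first two terms on the right sum to at most $\gamma\cdot r+\gamma\cdot(V-r)=\gamma\cdot V$. Adding $\zeta\cdot V$ to both sides proves~\eqref{eq:goal}.
\end{proof}

\section{Supplemental Materials for Section~\ref{sec:extensions}}\label{app:coverage}

We first construct the margins between utility vectors.

\begin{lemma}[Exchanging Alternatives and Utility Vectors]\label{lem:transpose}
For any $V^1,\dots,V^N\in P(M)$, there is an antisymmetric matrix $c\in\R^{N\times N}$ such that, for all indices $i,j,l$ and all $z\in A$,
\[
c_{ij}\le V^i_z-\rho V^j_z\qquad\text{and}\qquad c_{ji}-c_{li}\le V^j_z.
\]
\end{lemma}

\begin{proof}
Define
\[
c_{ij}:=\min_{\xi\in\Delta(A)}\max_{\eta\in\Delta(A)}\big(\xi\cdot V^i-\eta\cdot V^j+M(\eta,\xi)\big).
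\]
Exchanging $(i,\xi)$ with $(j,\eta)$ negates the payoff, so $c_{ji}=-c_{ij}$ by the minimax theorem. For $\xi=z$, inequality~\eqref{P1} gives $M(\eta,z)-\eta\cdot V^j\le-\rho V^j_z$ for all $\eta$. This proves the first claim.

For the second, let $\xi$ attain the minimum in $c_{ij}$. Taking $\eta=z$ gives $\xi\cdot V^i+M(z,\xi)\le c_{ij}+V^j_z$. Inequality~\eqref{P2} for $V^l$ gives $M(\eta,\xi)-\eta\cdot V^l\le M(z,\xi)$ for all $\eta$. Using the same $\xi$ in the game that defines $c_{il}$, we get $c_{il}\le\xi\cdot V^i+M(z,\xi)\le c_{ij}+V^j_z$. By antisymmetry, this is the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
The second statement follows from the first, Theorem~\ref{thm:lower}, and Proposition~\ref{prop:capped} with $j=m/C$. For the first, note that $C\ge1$ and set
\[
\lambda:=\frac{4a}{4a+C},\qquad g:=1+\frac{a\lambda}C=\frac{(C+2a)^2}{C(C+4a)}=\frac{D}{\Psi(C/2,C/2)}.
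\]
Fix an antisymmetric $M$. We need $p\in\Pi$ with $p\cdot V\ge g\rho\,\opt(V)$ for all $V\in P(M)$. By compactness of $\Pi$, it suffices to treat finitely many vectors $V^1,\dots,V^N$, with maximizers $\pi^1,\dots,\pi^N$. By the minimax theorem, it then suffices to find, for each distribution $w$ on the indices, a policy $p\in\Pi$ with
\begin{equation}\label{eq:bayes}
\E[p\cdot V^i]\ge g\rho\,\E[\pi^i\cdot V^i].
\end{equation}
Here and below, $\E$ averages over $i\sim w$. We take $p:=\lambda\nu+(1-\lambda)\E[\pi^i]$.

\paragraph{(I). Scores of utility vectors.}
With $c$ from Lemma~\ref{lem:transpose}, put $s_j:=\sum_iw_ic_{ji}$, $t_j:=s_j-\min_ls_l$ and $R:=\E[t_i]$. Antisymmetry gives $\E[s_i]=0$, so $s_j=t_j-R$. Averaging the lemma's second inequality over $i\sim w$ gives $0\le t_j\le V^j_x$ for all $j$ and $x$.

\paragraph{(II). One alternative.}
Fix $x$ with $\nu_x>0$; no feasible policy uses the other alternatives. Put $\theta_i:=\pi^i_x/(C\nu_x)\in[0,1]$ and
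\begin{gather*}
b:=\E[\theta_i],\qquad q:=\frac{p_x}{C\nu_x}=\frac\lambda C+(1-\lambda)b\le1,\qquad F:=\E[\theta_iV^i_x],\qquad T:=\E[\theta_it_i]\ge0,\\
Y:=\rho F-T,\qquad Z:=\E[(1-\theta_i)(V^i_x-t_i)]=\E[V^i_x]-F-R+T\ge0.
\end{gather*}
Multiply $c_{ij}\le V^i_x-\rho V^j_x$ by $w_i(1-\theta_i)\,w_j\theta_j$ and sum over $i$ and $j$. Since $\sum_{i,j}w_i\theta_iw_j\theta_jc_{ij}=0$, the left side becomes $-\E[\theta_is_i]=bR-T$. The right side becomes $b(\E[V^i_x]-F)-\rho(1-b)F$. Rearranging,
\begin{equation}\label{eq:ZY}
bZ\ge(1-b)Y.
\end{equation}
We claim that
\[
\Xi_x:=q\big(\E[V^i_x]-R\big)+T-g\rho F\ \ge\ 0.
\]
Substituting $\E[V^i_x]-R=Z+a\rho F+Y$ and $T=\rho F-Y$, and using $1+aq-g=a(1-\lambda)b$, gives
\[
\Xi_x=qZ-(1-q)Y+a(1-\lambda)b\,\rho F.
\]
If $Y\le0$, all three terms are nonnegative. If $Y>0$, then $F>0$ and so $b>0$. Using~\eqref{eq:ZY}, $\rho F\ge Y$ and $a(1-\lambda)=\lambda C/4$, we obtain
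\[
\Xi_x\ge\frac Yb\Big(q(1-b)-(1-q)b+\frac{\lambda C}4b^2\Big)
=\frac Yb\Big(\frac\lambda C-\lambda b+\frac{\lambda C}4b^2\Big)
=\frac{Y\lambda}{bC}\Big(1-\frac{Cb}2\Big)^2\ge0.
\]

\paragraph{(III). Summing over alternatives.}
Since $p$ and every $\pi^i$ have total mass $1$,
\[
0\le\sum_{x:\nu_x>0}C\nu_x\,\Xi_x=\E[p\cdot V^i]-R+\E[t_i]-g\rho\,\E[\pi^i\cdot V^i].
\]
As $R=\E[t_i]$, this is~\eqref{eq:bayes}.
\end{proof}

\end{document}
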